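# When Is It Safe to Balance on the Target? Rerandomization with Heavy-Tailed Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Target Balance rerandomizes an experiment until the importance-weighted covariates are balanced. Under a linear model with finite eighth moments, it is known to be asymptotically at least as precise as balancing the unweighted covariates. We ask for which importance weights this guarantee holds. We prove that it holds for all linear models with bounded covariates if and only if the weights lie in the domain of attraction of the normal law. For every other weight distribution, Target Balance can be worse than complete randomization by an arbitrarily large factor, although the model is correct. For weights with tail index $\gamma\in(1,2)$, one categorical covariate with mean-imputed missing values causes this at all large sample sizes. The variance is then inflated by a factor of order $(\log 1/p)^{2-2/\gamma}$, where $p$ is the acceptance probability, and no acceptance rule does worse by more than a constant factor. Clipping the weights in the balance condition alone restores the guarantee for every weight distribution.

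## 1 Introduction

Importance weights are large where an experiment has few of the people that the target population contains. A trial may enroll few older patients, and an online test may reach few occasional users. A modest mismatch is enough to make the weights heavy-tailed. If a covariate is $N(0,1)$ in the source and $N(0,3)$ in the target, the weights have tail index $3/2$ and infinite variance.

Phan, Arbour, Dimmery and Rao (2021) proposed to take the target into account at the design stage. Their Target Balance rejects assignments whose weighted covariates have a large Mahalanobis imbalance. Under a linear model they give two guarantees for it. With one covariate, it is the best balance condition at every sample size. With several covariates and finite eighth moments, it is asymptotically no worse than Source Balance, which ignores the weights.

The first guarantee needs no moments. One might therefore expect that heavy tails can make Target Balance less useful but cannot make it harmful. We show that they can, and we determine exactly for which weight distributions. For a $N(0,1)$ source and a $N(0,s^2)$ target, the weights are safe precisely when $s^2\le 2$.

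**Contributions.**

- In Section 5.1 we extend the guarantee to all weights in the domain of attraction of the normal law, including those with infinite variance (Theorem 1).
- In Section 5.2 we show that it fails for every other weight distribution (Theorem 2). With 10 covariates and 99% of assignments rejected, as in the simulations of Phan et al., the variance can be multiplied by more than 6.
- In Section 5.3 we find the order of the worst harm under power-law weights. Target Balance attains it with high probability at all large sample sizes, for a fixed noise level and an ordinary covariate (Theorem 3).
- In Section 5.4 we show that Clipped Target Balance, defined in Section 3, is safe for all weights and loses nothing when their variance is finite (Theorem 4).

## 2 Problem Setting

We observe $n$ independent units from the source population, with $n$ even. Unit $i$ has a known importance weight $W_i$, the ratio of the target density to the source density at its covariates. It also has a vector $X_i\in\mathbb R^d$ of basis functions of those covariates. Thus $W\ge0$ and $\mathbb EW=1$. Every joint law of $(W,X)$ with these two properties comes from a source and a target: take $(W,X)$ as the covariate and reweight its law by $W$.

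**Assumption 1.** In both populations the potential outcomes are $Y_i^a=X_i^T\beta_a+\mathcal E_i^a$ for $a\in\{0,1\}$. The errors are independent across units and of the covariates, with mean zero and variance $\sigma^2>0$.

**Assumption 2.** $X$ is bounded, and neither $X$ nor $WX$ is concentrated on an affine hyperplane.

Given a law for $W$, an *admissible model* is a choice of $d$, of a joint law of $(W,X)$ with that marginal, and of outcomes, such that both assumptions hold. The model does not change with $n$.

Under complete randomization (CR), $\mathbf Z$ is uniform on the vectors in $\{-1,1\}^n$ with sum zero, and unit $i$ is treated when $Z_i=1$. With $Y_i^*$ the observed outcome, the target average treatment effect is estimated by

$$\hat\tau=\frac2n\sum_{i=1}^n Z_iW_iY_i^*.$$

We compare designs by the variance of $\hat\tau$ given the weights and covariates, as in Theorem 2 of Phan et al. This variance is finite whatever the tails.

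We write $e_j$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. The positive constants $c$ and $C$ may change from line to line.

## 3 Designing with Heavy-Tailed Weights

A *balance condition* with acceptance probability $p\in(0,1)$ is a function $\rho$ from assignments to $[0,1]$ with $\rho(\mathbf z)=\rho(-\mathbf z)$ and $\mathbb E_{\mathbf Z}\rho(\mathbf Z)=p$. It may depend on the weights and covariates. We draw from CR, accept the draw with probability $\rho(\mathbf Z)$, and repeat until one is accepted. We write $\mathbb E_\rho$ for expectation over the accepted assignment and $V_\rho$ for the conditional variance of $\hat\tau$. By symmetry each unit is treated with probability $1/2$, so $\hat\tau$ is unbiased under every balance condition.

Given $a_1,\dots,a_n\in\mathbb R^d$ with mean $\bar a$, put

$$S=\sum_i(a_i-\bar a)(a_i-\bar a)^T,\qquad v_i=S^{-1/2}(a_i-\bar a),\qquad M=\Big\|\sum_iZ_iv_i\Big\|^2 .$$

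The *Mahalanobis condition* accepts the fraction $p$ of assignments with the smallest $M$, randomizing at ties. The number $\|v_i\|^2$ is the leverage of unit $i$.

**Definition 1** (Phan et al., 2021). Source Balance (SB) is the Mahalanobis condition with $a_i=X_i$. Target Balance (TB) is the one with $a_i=W_iX_i$.

**Definition 2** (Clipped Target Balance). Fix levels $c_n\to\infty$ with $c_n=o(\sqrt n)$. Clipped Target Balance (CTB) is the Mahalanobis condition with $a_i=\min(W_i,c_n)X_i$.

Phan et al. clip weights in their simulations and accept the bias that follows. In Definition 2 the estimator keeps the original weights, so there is no bias.

In all three cases $S$ is almost surely invertible for large $n$. We always compare these designs at the same $p$, held fixed as $n\to\infty$.

## 4 Related Work

We draw on work about generalization, rerandomization and heavy tails.

**Generalization.** Stuart et al. (2011) reweight a completed trial toward a target population. Phan et al. (2021) bring the weights into the design, and Dang et al. (2026) use the target to allocate the sample across groups. Ma and Wang (2020) study the non-Gaussian limits of inverse probability weighting with large weights. None of these papers studies rerandomization under weights of infinite variance.

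**Rerandomization.** Morgan and Rubin (2012) compute the variance reduction when the imbalance is Gaussian. Li et al. (2018) justify that formula asymptotically, and Y. Wang and X. Li (2022) allow growing dimension and shrinking acceptance probability. These results rest on a Gaussian approximation, which requires the leverages to vanish. The finite-variance case of Theorem 1 is a routine consequence of this theory.

Some negative results are known. Kallus (2018) shows that balancing can hurt when the linear model is wrong, and Kallus (2021) shows that rerandomization need not be minimax. B. Wang and F. Li (2024) give an example with three units and unequal arms in which it increases the variance. To our knowledge, harm has not been shown to persist as $n\to\infty$ under independent sampling from a fixed, correctly specified linear model.

**Heavy tails.** The closest work in technique is Chen et al. (2026). They study complete randomization with a few dominant outcomes and covariates of vanishing leverage. Their limits are a Gaussian plus a series of random signs. Our Lemma A.2 is a version of this known limit theorem; see their Theorem 3.2 and the earlier work they cite. In our problem the dominant units also enter the balance condition, and the task is to understand the series after conditioning.

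Condition (N) below also characterizes the asymptotic normality of Student's statistic (Giné et al., 1997). The proof of Theorem 3 borrows the idea of symmetry breaking from the Curie–Weiss model (Ellis, 1985).

## 5 Analysis

Sections 5.1 and 5.2 characterize the safe weights. Section 5.3 measures the harm under power laws, and Section 5.4 analyzes clipping. All proofs are in the supplement.

Let $\beta=(\beta_0+\beta_1)/2$, and define

$$\Delta=\sum_iZ_iW_iX_i^T\beta,\qquad Q^2=\sum_iW_i^2 .$$

As in Phan et al., the design acts on only one term of the variance.

**Lemma 1.** For complete randomization and for every balance condition,

$$V_\rho=\frac4{n^2}\left(\mathbb E_\rho\Delta^2+\sigma^2Q^2\right).$$

### 5.1 Weights for Which Target Balance Is Safe

The law of $W$ is in the domain of attraction of the normal law (we include constant $W$) when

$$\lim_{x\to\infty}\frac{x^2\,\mathbb P(W>x)}{\mathbb E[W^2\,1\{W\le x\}]}=0. \tag{N}$$

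This holds if $\mathbb EW^2<\infty$, and also if $\mathbb P(W>x)$ is regularly varying with index $-2$. By O'Brien (1980), applied to $W^2$, (N) is equivalent to $\max_iW_i/Q\to0$ in probability.

Let $u\in\mathbb R^n$ be the vector $(W_iX_i^T\beta/Q)_i$ with its mean subtracted. Then $\Delta/Q=\sum_iZ_iu_i$, and $\|u\|$ is bounded. For a standard Gaussian $G\in\mathbb R^d$, let $\nu<1$ be the mean of $G_1^2$ given that $\|G\|^2$ is below its $p$-quantile.

**Lemma 2.** Along any sequence of samples with $\max_i\|v_i\|\to0$, the Mahalanobis condition satisfies

$$\frac{\mathbb E_\rho\Delta^2}{Q^2}=\|u\|^2-(1-\nu)\Big\|\sum_iu_iv_i\Big\|^2+o(1).$$

The lemma allows $u$ to have dominant entries. It therefore covers Source Balance for any weights.

**Lemma 3.** In every admissible model, $V_{SB}\le(1+o(1))V_{CR}$ almost surely. If $\mathbb EW^2=\infty$, then $V_{SB}/V_{CR}\to1$ almost surely.

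For Target Balance the leverages need not vanish. Under (N), however, any units of high leverage become orthogonal to the direction that matters for the estimator, and this is enough.

**Theorem 1.** Suppose that (N) holds. For every admissible model and every $p$,

$$V_{TB}\le(1+o_P(1))\min(V_{SB},V_{CR}).$$

When $\mathbb EW^2<\infty$ the conclusion holds almost surely, and boundedness of $X$ can be weakened to $\mathbb E(1+W^2)\|X\|^2<\infty$.

### 5.2 All Other Weights

Let $\varphi$ be the standard normal density and $z_p$ its upper $p$-quantile. Put

$$H_n=\frac{V_{TB}}{\max(V_{SB},V_{CR})}.$$

**Theorem 2.** Suppose that (N) fails.

1. For every $K$ and every $\zeta>0$, there are an admissible model and a $p$ with $\limsup_n\mathbb P(H_n>K)\ge1-\zeta$.
2. For every $p<1/2$ and every $K<1+z_p\varphi(z_p)/p$, there is an admissible model with $\limsup_n\mathbb P(H_n>K)>0$. For $p=0.01$ and $K=6.7$, one can take $d=10$.
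3. In every admissible model, $\limsup_n\sup_\rho V_\rho/V_{CR}\le2+2\log(2/p)$. The supremum is over all balance conditions with acceptance probability $p$.

The bounds in parts 2 and 3 are both $(2+o(1))\log(1/p)$ as $p\to0$. To leading order, Target Balance can thus be as harmful as a condition chosen to maximize the variance. Our examples have $\beta_0=\beta_1$, so $V_\rho$ is also the conditional mean squared error for the target effect.

The mechanism is parity. A stratum with an odd number of equally heavy units cannot be balanced, and the design can choose only the sign of what is left over. A weak coupling between the strata makes the Mahalanobis distance prefer the same sign in all of them. The leftovers then add up, whereas under CR they mostly cancel.

**Corollary 1.** Fix $p<1/2$ and a law for $W$. Then $V_{TB}\le(1+o_P(1))V_{SB}$ in every admissible model if and only if (N) holds. The same is true with $V_{CR}$ in place of $V_{SB}$.

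### 5.3 The Size of the Harm for Power-Law Weights

To cover every weight distribution, Theorem 2 uses special sample sizes, small noise and a basis tailored to the weights. For power laws none of this is needed.

**Definition 3** (Imputed factor model). A categorical covariate, independent of $W$, has a reference level of probability $1/2$ and $d$ other equally likely levels. It is coded by $d$ indicators. It is missing completely at random with probability $m\in(0,1)$, and the indicators are then replaced by their mean. Thus

$$\mathbb P(X=0)=\frac{1-m}2,\qquad \mathbb P(X=e_j)=\frac{1-m}{2d},\qquad \mathbb P\Big(X=\frac{\mathbf 1}{2d}\Big)=m .$$

The coefficients are $\beta_0=\beta_1=\mathbf 1$.

This model is admissible, and its mean outcomes lie in $[0,1]$.

**Theorem 3.** Let $\mathbb P(W>x)$ be regularly varying with index $-\gamma$, where $1<\gamma<2$. Fix $m\in(0,1)$ and $\sigma>0$. There is $\ell=\ell(\gamma,m)>0$ with the following property. For every $\zeta>0$ there are $c,C,p_0>0$ such that, for all $p<p_0$ and $L=\log(1/p)$:

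1. In the imputed factor model with $d=\lceil L/\ell\rceil$,
$$\liminf_n\mathbb P\left(H_n\ge cL^{2-2/\gamma}\right)\ge1-\zeta .$$
2. In every admissible model with $|X^T\beta|\le1$ and noise variance $\sigma^2$,
$$\liminf_n\mathbb P\Big(\sup_\rho V_\rho\le CL^{2-2/\gamma}\,V_{CR}\Big)\ge1-\zeta .$$

Here is the idea behind part 1. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and let $\varepsilon_k$ be independent fair signs. Put

$$w_k=\Gamma_k^{-1/\gamma},\qquad U=\sum_k\varepsilon_kw_k,\qquad s^2=\sum_kw_k^2. \tag{1}$$

As $n\to\infty$, the rescaled weighted imbalances and sums of squares of the $d$ levels become independent copies $(U_j,s_j^2)$ of $(U,s^2)$.

Without missing values, $M$ would tend to $\sum_jU_j^2/s_j^2$. This does not depend on the signs of the $U_j$, and truncating it does no harm. The imputed units add a large variance in the direction $\mathbf 1$, so $M$ becomes close to $\min_\mu\sum_j(U_j-\mu)^2/s_j^2$. Target Balance now asks only that the imbalances be near a common value $\mu$.

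Which $\mu$ is typical among the accepted assignments is governed by

$$\Phi(t,\mu)=\mathbb E_w\log\mathbb E_\varepsilon\exp\Big(-\frac{t(U-\mu)^2}{2s^2}\Big),\qquad \Psi(t)=\sup_\mu\Phi(t,\mu).$$

Here $\mathbb E_\varepsilon$ averages over the signs and $\mathbb E_w$ over the weights. The parameter $t>0$ measures how strict the condition is. If $U$ were Gaussian given $s$, the maximum would be at $\mu=0$. For the series (1) it is not.

**Lemma 4.** For every $\gamma\in(1,2)$ and all sufficiently large $t$, we have $\Psi(t)>\Phi(t,0)$.

In a few levels, one unit outweighs what the others can readily offset. Such a level gains from $\mu\ne0$, because it can choose the nearer sign. For large $t$ this gain exceeds the loss in all the other levels. The imbalances then share a common bias, and their sum is of order $d$. Under CR it is only of order $d^{1/\gamma}$.

### 5.4 Clipping in the Balance Condition

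Clipping forces the leverages to vanish, so Lemma 2 applies whatever the weights are.

**Theorem 4.** For every law of $W$, every admissible model and every $p$,

$$V_{CTB}\le(1+o(1))\min(V_{SB},V_{CR})\quad\text{almost surely.}$$

If $\mathbb EW^2<\infty$, then also $V_{CTB}/V_{TB}\to1$ almost surely.

## 6 Conclusion

Target Balance is asymptotically safe exactly when the largest squared weight is a vanishing share of the total. Otherwise it can align imbalances that complete randomization would let cancel. Clipping the weights in the balance condition removes this risk without introducing bias.

Our results concern the unnormalized estimator of Phan et al. and are asymptotic. The constants in Theorem 3 are not explicit, and $p_0$ may be very small. The event that we exhibit for $p=0.01$ has small probability. We do not determine how often harm occurs at customary acceptance probabilities.

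# Supplement

Section A proves Lemma 1 and the results of Section 5.1. Sections B, C and D prove the results of Sections 5.2, 5.3 and 5.4.

We use throughout that $\operatorname{Cov}(\mathbf Z)=\frac n{n-1}(I-\mathbf 1\mathbf 1^T/n)$ under CR. Lemma 1 gives $n^2V_\rho/(4Q^2)\ge\sigma^2$. An additive error $o(1)$ in $\mathbb E_\rho\Delta^2/Q^2$ is therefore a factor $1+o(1)$ in $V_\rho$.

## A Proofs of Section 5.1

**Proof of Lemma 1.** Let $\mathcal E_i^*$ be the error in the observed outcome. Then

$$\hat\tau=\frac1n\sum_iW_iX_i^T(\beta_1-\beta_0)+\frac2n\Delta+\frac2n\sum_iZ_iW_i\mathcal E_i^* .$$

The first term is fixed by the conditioning. The second has mean zero by the symmetry of $\rho$. Given $\mathbf Z$, the third has mean zero and variance $4\sigma^2Q^2/n^2$. ∎

**Lemma A.1.** Let $y\in\mathbb R^n$ and $Y=\sum_iZ_iy_i$. Under CR, $\mathbb P(Y^2\ge x)\le2e^{-x/(4\|y\|^2)}$. For every balance condition,

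$$\mathbb E_\rho Y^2\le\int_0^\infty\min\{1,\mathbb P(Y^2\ge x)/p\}\,dx\le4\|y\|^2\big(1+\log(2/p)\big). \tag{2}$$

*Proof.* Generate $\mathbf Z$ by pairing the units at random and tossing a coin in each pair. Given the pairs $\{i,j\}$,

$$\mathbb Ee^{\lambda Y}=\prod\cosh(\lambda(y_i-y_j))\le e^{\lambda^2\|y\|^2}.$$

Chernoff's bound gives the tail estimate. The accepted law has density at most $1/p$ with respect to CR, which gives (2). ∎

**Lemma A.2.** Let $y_{n1},\dots,y_{nn}$ be vectors in a fixed Euclidean space, with sum zero, listed by decreasing norm. Suppose that $\sum_iy_{ni}y_{ni}^T\to\Sigma$ and that $y_{ni}\to y_i$ for each $i$. Then, under CR,

$$\sum_iZ_iy_{ni}\Rightarrow\sum_i\varepsilon_iy_i+G,\qquad G\sim N\Big(0,\ \Sigma-\sum_iy_iy_i^T\Big),$$

where the $\varepsilon_i$ are independent fair signs, independent of $G$.

*Proof.* By Fatou's lemma, $\sum_i\|y_i\|^2<\infty$. Choose $k_n\to\infty$ so slowly that $k_n^2/n\to0$ and $\sum_{i\le k_n}\|y_{ni}-y_i\|\to0$. The first $k_n$ signs are within $o(1)$ of independent fair signs in total variation. Their contribution therefore converges to $\sum_i\varepsilon_iy_i$.

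Given these signs, the remaining treated units form a simple random sample with sampling fraction $1/2+O(k_n/n)$. The remaining vectors sum to $O(\sqrt{k_n})$, so their contribution has conditional mean $O(k_n^{3/2}/n)=o(1)$. Its conditional covariance tends to $\Sigma-\sum_iy_iy_i^T$. Also $\max_{i>k_n}\|y_{ni}\|^2=O(1/k_n)$. These estimates are uniform in the first $k_n$ signs.

The central limit theorem for simple random sampling (Hájek, 1960) now applies in each direction of positive limiting variance. Chebyshev's inequality covers the other directions. ∎

Every centered array with bounded sum of squares satisfies the hypotheses of Lemma A.2 along a subsequence.

We combine that lemma with the following observation. Suppose that $(Y_n,M_n)\Rightarrow(Y,M)$, that $Y_n^2$ is uniformly integrable, and that $M$ has no atoms. Let $q_p$ be a $p$-quantile of $M$, and let $\rho$ accept the lowest fraction $p$ of $M_n$. Then

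$$\mathbb E_\rho Y_n^2\to\mathbb E[Y^2\mid M\le q_p]. \tag{3}$$

Indeed, for each small $\eta>0$, eventually $1\{M_n\le q_{p-\eta}\}\le\rho\le1\{M_n\le q_{p+\eta}\}$. Lemma A.1 supplies the uniform integrability in all our applications.

**Proof of Lemma 2.** It suffices to consider subsequences along which Lemma A.2 applies to the vectors $(u_i,v_i)$. Let $b=\lim\sum_iu_iv_i$. Since $\sum_iv_iv_i^T=I$ and $\max_i\|v_i\|\to0$, the limit has the form $(R+b^TG,\,G)$. Here $G$ is standard Gaussian, and $R$ is independent of $G$, with mean zero and variance $\lim\|u\|^2-\|b\|^2$.

By rotational symmetry, conditioning on $\|G\|^2\le q_p$ multiplies the variance of $b^TG$ by $\nu$. Now apply (3). ∎

**Proof of Lemma 3.** For Source Balance, $S/n$ converges almost surely to a nonsingular matrix. Hence $\max_i\|v_i\|=O(n^{-1/2})$, and Lemma 2 gives the first claim.

If $\mathbb EW^2=\infty$, then $Q^2/n\to\infty$ and $\sum_iW_i/n\to1$ almost surely. Therefore

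$$\Big\|\sum_iu_iv_i\Big\|\le\max_i\|v_i\|\sum_i|u_i|=O(\sqrt n/Q)\to0,$$

and Lemma 2 gives the second claim. ∎

**Proof of Theorem 1.** For Target Balance, $u_i=b_n^Tv_i$ with $b_n=S^{1/2}\beta/Q$. Hence $\sum_iu_iv_i=b_n$ and $\|b_n\|=\|u\|$.

*Finite variance.* Both $X$ and $WX$ have finite, nonsingular covariance matrices, so their leverages vanish almost surely. By Lemma 2,

$$\mathbb E_{TB}\Delta^2/Q^2=\nu\|u\|^2+o(1).$$

For Source Balance, Bessel's inequality gives $\|\sum_iu_iv_i\|\le\|u\|$. Hence $\mathbb E_{SB}\Delta^2/Q^2$ lies between $\nu\|u\|^2-o(1)$ and $\|u\|^2+o(1)$. This proves the claim. Only the second moments of $W$, $X$ and $WX$ were used, and they also keep $\|u\|$ almost surely bounded.

*Infinite variance.* By Lemma 3 it suffices to compare with CR. By (N), every subsequence has a further subsequence along which $\max_iW_i/Q\to0$ almost surely. Fix such a sample path, so that $\max_i|u_i|\to0$. We show that

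$$\limsup\left(\mathbb E_{TB}\Delta^2/Q^2-\|u\|^2\right)\le0 .$$

We may pass to a subsequence along which $b_n\to b$ and Lemma A.2 applies to $(v_i)$. Call the limit $B=\sum_i\varepsilon_iy_i+G$. If $b=0$, the claim follows from (2).

Otherwise, $\max_i|b_n^Tv_i|\to0$ implies $b^Ty_i=0$ for every $i$. Thus $b$ is an eigenvector of $\operatorname{Cov}(G)=I-\sum_iy_iy_i^T$ with eigenvalue 1. It follows that $g=b^TB/\|b\|$ is standard normal and is independent of the projection $B_\perp$ of $B$ onto $b^\perp$.

The limit of $M$ is $g^2+\|B_\perp\|^2$, which has no atoms. Given $B_\perp$, acceptance truncates $g^2$ from above. By (3), $\lim\mathbb E_{TB}\Delta^2/Q^2\le\|b\|^2$. ∎

## B Proofs of Section 5.2

**Proof of Theorem 2.** Since (N) fails, $\mathbb EW^2=\infty$. By Lemma 3 it suffices in parts 1 and 2 to bound $V_{TB}/V_{CR}$ from below.

*Step 1: the scales.* There are $r_k\to\infty$ with $\mathbb E\min(W,r_k)^2\le Cr_k^2\,\mathbb P(W\ge r_k)$. The function $x\,\mathbb P(W\ge x)$ is upper semicontinuous, and it tends to zero because $\mathbb EW<\infty$. Let $x_k$ maximize it on $[r_k,\infty)$, and put $\pi_k=\mathbb P(W\ge x_k)$. Then

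$$\mathbb P(W\ge x)\le\frac{x_k\pi_k}x\quad(x\ge r_k),\qquad \mathbb E\min(W,x_k)^2\le Cx_k^2\pi_k. \tag{4}$$

The second bound follows from the first, because

$$\mathbb E\min(W,x_k)^2=\mathbb E\min(W,r_k)^2+\int_{r_k}^{x_k}2x\,\mathbb P(W\ge x)\,dx .$$

It shows that $x_k^2\pi_k\to\infty$. After passing to a subsequence, we may assume that $x_k$ increases, $\pi_1<1$, $\pi_{k+1}/\pi_k\to0$ and $x_{k-1}^2=o(x_k^2\pi_k)$.

*Step 2: the model.* Fix $d$, $\lambda>0$ and $0<\eta\le1/d$. Let $J$ be uniform on $\{0,\dots,d\}$ and independent of $W$. Put $\xi_0=\eta\mathbf 1$ and $\xi_j=e_j$ for $j\ge1$. Define

$$X=0\ \text{ if }W<x_1,\qquad X=\frac{x_k}W\,\xi_J\ \text{ if }x_k\le W<x_{k+1},$$

and take $\beta_0=\beta_1=\mathbf 1$. This model is admissible for every $\sigma>0$.

Let $n_k$ be an even integer nearest to $(d+1)\lambda/\pi_k$. In a sample of size $n_k$, call a unit *heavy* if $W_i\ge x_k$. Let $N_j$ be the number of heavy units with $J=j$. As $k\to\infty$:

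- The counts $N_0,\dots,N_d$ converge to independent Poisson variables with mean $\lambda$.
- With probability tending to one, every heavy unit has $W_i<x_{k+1}$, and so $W_iX_i=x_k\xi_{J_i}$.
- The other units satisfy $\sum\|W_iX_i\|^2\le n_kx_{k-1}^2=o(x_k^2)$.
- The ratio $Q^2/x_k^2$ is tight.

For the last point, (4) bounds the mean of $\sum_i\min(W_i,x_k)^2/x_k^2$. For $A\ge1$, it also gives $\mathbb P(\max_iW_i\ge Ax_k)\le n_k\pi_k/A$. Outside that event, $Q^2\le A^2\sum_i\min(W_i,x_k)^2$.

We choose $\sigma$ last. By tightness, we can make $\sigma^2Q^2/x_k^2$ as small as we like outside an event of arbitrarily small probability. It remains to bound $\mathbb E_{TB}\Delta^2/\mathbb E_{CR}\Delta^2$.

*Step 3: the limiting design.* Fix counts with every $N_j\ge1$, and let $U_j$ be the sum of the signs of the heavy units of type $j$. These finitely many signs are asymptotically independent and fair. The other units contribute $o(x_k)$ in $L^2$ to $\sum_iZ_iW_iX_i$. Moreover,

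$$S/x_k^2\to\operatorname{diag}(N_1,\dots,N_d)+\eta^2N_0\mathbf 1\mathbf 1^T .$$

Here the centering term is $o(x_k^2)$ by Cauchy–Schwarz. Thus $M=M_\eta+o_P(1)$, where $M_\eta$ depends only on the heavy signs, and

$$M_\eta=\sum_{j=1}^d\frac{U_j^2}{N_j}+2\eta U_0\sum_{j=1}^d\frac{U_j}{N_j}+O(\eta^2),\qquad \frac\Delta{x_k}=\sum_{j=1}^dU_j+\eta dU_0+o_{L^2}(1). \tag{5}$$

In the limit, Target Balance accepts the patterns of heavy signs in increasing order of $M_\eta$. How it breaks ties will not matter.

*Step 4: part 1.* Take $\lambda=2\log d$. For large $d$, the following holds for the limiting counts with probability at least $1-\zeta/2$: all $N_j\ge1$, their total is at most $2d\lambda$, and at least $d/3$ of $N_1,\dots,N_d$ are odd.

Take $p=2^{-2d\lambda-1}$. Every pattern has limiting probability greater than $p$, so Target Balance concentrates on the minimizers of $M_\eta$.

The first term of $M_\eta$ is smallest exactly when $U_j=0$ for even $N_j$ and $|U_j|=1$ for odd $N_j$. Among such patterns, the second term is smallest exactly when $|U_0|=N_0$ and every nonzero $U_j$ has the sign opposite to $U_0$. Only finitely many count vectors are involved. For all small $\eta$, therefore, every minimizer has $|\sum_{j\ge1}U_j|\ge d/3$.

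Under CR, the limit of $\mathbb E\Delta^2/x_k^2$ is $\sum_{j\ge1}N_j+\eta^2d^2N_0\le2d\lambda$. The limiting ratio is at least $d/(36\log d)-O(\eta)$. It exceeds $K$ when $d$ is large and $\eta$ is small.

*Step 5: part 2.* Take $\lambda=1$ and consider the event that all $N_j=1$. Its limiting probability is $e^{-(d+1)}$.

On this event $D=U_0\sum_{j\ge1}U_j$ is distributed as a sum of $d$ fair signs, and (5) reads $M_\eta=d+2\eta D+O(\eta^2)$. For small $\eta$, Target Balance accepts the lowest fraction $p$ of $D$. Up to $O(\eta)$, the limiting ratio is the mean of $D^2/d$ over that fraction. By the central limit theorem and (3), this mean tends to $1+z_p\varphi(z_p)/p$ as $d\to\infty$.

For $d=10$ we have $\mathbb P(D=-10)=1/1024$ and $\mathbb P(D\le-8)=11/1024>0.01$. At $p=0.01$ the mean is therefore $6.4+3.6\cdot100/1024>6.75$.

*Step 6: part 3.* By Lemma 1, it suffices to bound $\mathbb E_\rho Y_n^2$, where $Y_n=\sum_iZ_iy_{ni}$ and $(y_{ni})_i$ is any centered unit vector. By Lemma A.2, every subsequential limit $Y$ satisfies $\mathbb Ee^{\theta Y}\le e^{\theta^2/2}$. Hence $\mathbb P(Y^2\ge x)\le2e^{-x/2}$.

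Apply the reverse Fatou lemma to the integral in (2), with Lemma A.1 as the dominating bound. The upper limit is at most

$$\int_0^\infty\min\{1,2e^{-x/2}/p\}\,dx=2+2\log(2/p). \qquad ∎$$

**Proof of Corollary 1.** Combine Theorem 1 with part 2 of Theorem 2, noting that $z_p>0$ for $p<1/2$. ∎

## C Proofs of Section 5.3

We first record two properties of series like (1).

**Lemma C.1.** Let $R=\sum_{k\ge J}\varepsilon_kw_k$, with deterministic weights $0<w_k\le2k^{-1/\gamma}$. There are constants $c,C,J_0$, depending only on $\gamma$, such that:

1. $\mathbb P(|R|\ge x)\le2\exp(-cx^{\gamma/(\gamma-1)})$ for all $x>0$.
2. If also $J\ge J_0$ and $w_k\ge\frac12k^{-1/\gamma}$, then $R$ has a smooth density $f$ with bounded derivatives, and $f''\ge-CJf$ everywhere.

*Proof.* We have

$$\log\mathbb Ee^{\lambda R}\le\int_0^\infty\log\cosh(2\lambda x^{-1/\gamma})\,dx=C|\lambda|^\gamma .$$

The integral is finite because $1<\gamma<2$. Chernoff's bound gives part 1.

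For part 2, tilt the law of $R$ by $e^{\lambda R}$. The signs stay independent. The tilted mean $\sum_kw_k\tanh(\lambda w_k)$ takes every real value as $\lambda$ varies, because $\sum_kw_k=\infty$. It therefore suffices to prove the inequality at the tilted mean, for each $\lambda$.

Put $N=\max(J,|\lambda|^\gamma)$. For $j=2,3$,

$$\sum_{k\ge J}w_k^j\operatorname{sech}^2(\lambda w_k)\asymp N^{1-j/\gamma}.$$

Indeed, the terms with $k\ge N$ have $|\lambda|w_k\le2$ and give this order. Terms with $k<N$ exist only if $N=|\lambda|^\gamma$, and each of them is at most $C|\lambda|^{-j}=CN^{-j/\gamma}$.

The tilted variance is thus $\varsigma^2\asymp N^{1-2/\gamma}$. The third absolute central moment of a tilted sign is at most twice its variance, so the Lyapunov ratio is $O(N^{-1/2})$.

The tilted characteristic function has squared modulus

$$\prod_k\left(1-\operatorname{sech}^2(\lambda w_k)\sin^2(\xi w_k)\right).$$

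Keep only the factors with $k\ge\max(N,(2|\xi|)^\gamma)$, for which $|\xi|w_k\le1$. This bounds the modulus by $\exp(-c\min\{\varsigma^2\xi^2,|\xi|^\gamma\})$. In particular, $f$ is smooth with bounded derivatives.

Since $\varsigma\le C$, the standardized characteristic function at $y$ is bounded by $\exp(-c\min\{y^2,|y|^\gamma\})$. Apply Lyapunov's theorem, Fourier inversion and dominated convergence. As $J\to\infty$, the standardized tilted density and its first two derivatives converge to those of $N(0,1)$, uniformly in $\lambda$ and in the weights.

For $J\ge J_0$, the tilted density $g$ therefore satisfies $g>0$, $|g'|/g\le1/\varsigma$ and $g''/g\ge-2/\varsigma^2$ at its mean. As $f(x)$ is proportional to $e^{-\lambda x}g(x)$, at that point

$$\frac{f''}f\ge\lambda^2-\frac{2|\lambda|}\varsigma-\frac2{\varsigma^2}\ge\frac{\lambda^2}2-\frac4{\varsigma^2}\ge\frac{\lambda^2}2-C|\lambda|^{2-\gamma}-CJ^{2/\gamma-1}\ge-CJ. \qquad ∎$$

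For the random weights in (1), let $J$ be the least integer $J\ge J_0$ such that $k/2\le\Gamma_k\le2k$ for all $k\ge J$. By Chernoff's bound, $J$ has an exponential tail. Lemma C.1 applies to the terms of $U$ with $k\ge J$.

Also $s\ge\Gamma_1^{-1/\gamma}$, so $\mathbb E_ws^{-2}<\infty$. Jensen's inequality then shows that $\Phi$ is finite.

**Proof of Lemma 4.** Fix the weights and put $F(\mu)=\mathbb E_\varepsilon e^{-t(U-\mu)^2/(2s^2)}$. Let $\langle\cdot\rangle$ denote the average over the signs, reweighted by $e^{-tU^2/(2s^2)}$. By symmetry,

$$\log\frac{F(\mu)}{F(0)}=-\frac{t\mu^2}{2s^2}+\log\Big\langle\cosh\frac{t\mu U}{s^2}\Big\rangle\ge-\frac{t\mu^2}{2s^2}.$$

Fatou's lemma therefore gives

$$\liminf_{\mu\to0}\frac{2(\Phi(t,\mu)-\Phi(t,0))}{\mu^2}\ge\mathbb E_w\chi,\qquad \chi=\frac{F''(0)}{F(0)}=\frac t{s^2}\Big(\frac{t\langle U^2\rangle}{s^2}-1\Big).$$

We show that $\mathbb E_w\chi>0$ for large $t$.

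*A bound for all weights.* The function $F$ is the convolution of the density of $\sum_{k\ge J}\varepsilon_kw_k$ with a finite positive measure. By Lemma C.1, $F''\ge-CJF$. Hence $\chi\ge-CJ$, with $C$ independent of $t$.

*A bound when one weight dominates.* Put $r=At^{1-1/\gamma}$, where $A$ is a large constant, and let

$$\Omega=\{r\le w_1\le2r\}\cap\{\Gamma_k-\Gamma_1\ge k/2\text{ for all }k\ge2\}.$$

These two events are independent. The second has positive probability, by the law of large numbers and because $\Gamma_2-\Gamma_1$ can be arbitrarily large. Thus $\mathbb P(\Omega)\ge cr^{-\gamma}$ for large $t$.

On $\Omega$ we have $w_k\le2k^{-1/\gamma}$ for $k\ge2$, so $s^2\le5r^2$ for large $t$. The event $|U|\le r/2$ requires $|\sum_{k\ge2}\varepsilon_kw_k|\ge r/2$. By Lemma C.1, its probability is at most $2e^{-t}$ if $A$ is large enough.

Jensen's inequality gives $F(0)\ge e^{-t/2}$. Hence $\langle1\{|U|\le r/2\}\rangle\le2e^{-t/2}\le1/2$, and so $\langle U^2\rangle\ge r^2/8$. On $\Omega$, therefore,

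$$\chi\ge\frac t{5r^2}\Big(\frac t{40}-1\Big)\ge\frac{ct^2}{r^2}.$$

*Combining the bounds.* We obtain

$$\mathbb E_w\chi\ge ct^2r^{-2-\gamma}-C\,\mathbb E_wJ\ge c\,t^{(2-\gamma)(1+\gamma)/\gamma}-C.$$

The right side tends to infinity because $\gamma<2$. ∎

We next define the limit of the imputed factor model. Let $(\bar U,\bar s),(U_1,s_1),(U_2,s_2),\dots$ be independent copies of (1). For each $d$, put

$$\omega_d=\tfrac12\Big(\frac{2md}{1-m}\Big)^{1/\gamma},\qquad U_0=\omega_d\bar U,\qquad s_0=\omega_d\bar s,$$

and define

$$\Delta_d=\sum_{j=0}^dU_j,\qquad M_d=\min_{\mu\in\mathbb R}\Big\{\sum_{j=1}^d\frac{(U_j-\mu)^2}{s_j^2}+\frac{(U_0+d\mu)^2}{s_0^2}\Big\}. \tag{6}$$

Let $M_d'\le M_d$ be the same minimum without the last term.

The function $\Psi$ is convex, with $-t/2\le\Psi(t)\le0$. By Lemma 4 we can fix $t$ such that $\Psi$ is differentiable at $t$ and $\Psi(t)>\Phi(t,0)$.

**Lemma C.2.** For each $h>0$, almost surely in the weights,

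$$\lim_{d\to\infty}\frac1d\log\mathbb E_\varepsilon e^{-hM_d/2}=\lim_{d\to\infty}\frac1d\log\mathbb E_\varepsilon e^{-hM_d'/2}=\Psi(h). \tag{7}$$

There are also constants $\delta,\kappa>0$, depending only on $\gamma$ and $m$, such that almost surely

$$\limsup_{d\to\infty}\frac1d\log\mathbb E_\varepsilon\left[e^{-tM_d/2}\,1\{|\Delta_d|\le\delta d\}\right]\le\Psi(t)-\kappa. \tag{8}$$

*Proof.* *The lower bound in (7).* Fix $\mu$. The event $|U_0|\le2s_0$ has probability at least $3/4$ over the signs and is independent of $U_1,\dots,U_d$. On it, the last term in (6) is $O(d^{2-2/\gamma})=o(d)$. By the strong law, the lower limit for $M_d$ is at least $\Phi(h,\mu)$. Now let $\mu$ run through a maximizing sequence.

*The upper bound in (7).* For an interval $I$ and $\theta\in\mathbb R$, put

$$\Phi_I(h,\theta)=\mathbb E_w\log\mathbb E_\varepsilon\exp\Big(-\frac{h\operatorname{dist}(U,I)^2}{2s^2}-\theta U\Big).$$

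The logarithm is at most $\sum_k\log\cosh(\theta w_k)$, whose mean is $\int_0^\infty\log\cosh(\theta x^{-1/\gamma})\,dx<\infty$. It is at least $-h(1+\mu^2/s^2)/2$ for any $\mu\in I$. So it is integrable.

By monotone convergence, $\Phi_I(h,\theta)\downarrow\Phi_{\{\mu\}}(h,\theta)$ as $I$ shrinks to a point $\mu$. Likewise $\Phi_I(h,0)\downarrow-\infty$ as a half-line $I$ recedes to $\pm\infty$.

Given $\eta>0$, compactness of $[-\infty,\infty]$ yields a finite cover of $\mathbb R$ by intervals with $\Phi_I(h,0)<\Psi(h)+\eta$. For any cover,

$$e^{-hM_d'/2}\le\sum_I\prod_{j=1}^d\exp\Big(-\frac{h\operatorname{dist}(U_j,I)^2}{2s_j^2}\Big). \tag{9}$$

Take $\mathbb E_\varepsilon$ and apply the strong law. This bounds the upper limit for $M_d'$ by $\Psi(h)+\eta$. Since $M_d'\le M_d$, (7) follows.

*The bound (8).* We claim that for every $\mu$ there is a $\theta$ with $\Phi_{\{\mu\}}(t,\theta)<\Psi(t)$. For $\mu=0$ we take $\theta=0$, by the choice of $t$.

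Let $\mu>0$. The logarithm in $\Phi_{\{\mu\}}(t,\theta)$ is convex in $\theta$. Its derivative at zero is minus the mean of a nondegenerate symmetric law tilted by $e^{t\mu U/s^2}$, and is therefore strictly negative. Monotone convergence of the difference quotients gives $\Phi_{\{\mu\}}(t,\theta)<\Phi(t,\mu)\le\Psi(t)$ for small $\theta>0$. The case $\mu<0$ is symmetric, and the claim follows.

By compactness again, there is a finite cover by intervals $I$, with numbers $\theta_I$, such that $\Phi_I(t,\theta_I)<\Psi(t)$. Choose $\delta>0$ so small that $\Phi_I(t,\theta_I)+2\delta|\theta_I|<\Psi(t)$ for all $I$.

On the event $|\sum_{j\ge1}U_j|\le2\delta d$, we may multiply the term for $I$ in (9) by

$$\exp\Big(2\delta d|\theta_I|-\theta_I\sum_{j\ge1}U_j\Big)\ge1 .$$

By the strong law, the contribution of this event to (8) has exponential rate strictly below $\Psi(t)$.

Outside this event, $|\Delta_d|\le\delta d$ forces $|\bar U|\ge\delta d/\omega_d$, which is a constant multiple of $d^{1-1/\gamma}$. The terms of $\bar U$ before its index $J$ have a bounded sum. By part 1 of Lemma C.1, the probability is thus at most $2e^{-cd}$ for large $d$, with $c$ deterministic. Since $\bar U$ is independent of $M_d'$, (7) bounds the rate of this contribution by $\Psi(t)-c$. ∎

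**Proof of Theorem 3.**

*Step 1: the limit as $n\to\infty$.* Fix $d$ and $p$, and choose $b_n$ with $n\frac{1-m}{2d}\mathbb P(W>b_n)\to1$. Split the units into $d+2$ groups: the $d$ levels, the reference level and the missing values.

The ranked weights in these groups, divided by $b_n$, converge jointly in law to independent sequences (LePage et al., 1981). Each of the $d$ levels has limit $(\Gamma_k^{-1/\gamma})_k$. A group that is $a$ times as frequent has limit $(a^{1/\gamma}\Gamma_k^{-1/\gamma})_k$. The convergence holds in $\ell^2$, because Karamata's theorem gives

$$\limsup_n\frac n{b_n^2}\,\mathbb E[W^2\,1\{W\le\eta b_n\}]=O(\eta^{2-\gamma}).$$

By Skorokhod's theorem we may assume that it is almost sure.

Convergence in $\ell^2$ implies $(\sum_iW_i/b_n)^2/n\to0$, so centering is negligible. Lemma A.2 applies to the weighted group indicators, with no Gaussian part. It gives

$$\frac1{b_n}\sum_iZ_iW_iX_i\Rightarrow\Big(U_j+\frac{U_0}d\Big)_{j=1}^d,\qquad \frac S{b_n^2}\to\operatorname{diag}(s_j^2)+\frac{s_0^2}{d^2}\mathbf 1\mathbf 1^T .$$

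For positive definite $D$ we have

$$y^T(D+bb^T)^{-1}y=\min_x\left\{(y-xb)^TD^{-1}(y-xb)+x^2\right\}.$$

Take $b=s_0\mathbf 1/d$ and substitute $x=(U_0+d\mu)/s_0$. This shows that $(\Delta/b_n,M)\Rightarrow(\Delta_d,M_d)$.

Given the weights, the $U_j$ have densities by Lemma C.1, so $M_d$ has no atoms. Let $q$ be a $p$-quantile of $M_d$ given the weights. By (3),

$$\mathbb E_{TB}\Delta^2/b_n^2\to\mathbb E_\varepsilon[\Delta_d^2\mid M_d\le q]. \tag{10}$$

The limit of $Q^2/b_n^2$ has the law of $(2d/(1-m))^{2/\gamma}s^2$.

*Step 2: the accepted assignments.* Put $a=-2\Psi'(t)$ and $\ell_0=-\Psi(t)-ta/2$. Reweight the signs by $e^{-tM_d/2}$. Under this law, $M_d/d\to a$ in probability. This follows from Chernoff's bound, from (7) at $t$ and at rational $h$ near $t$, and from the differentiability of $\Psi$ at $t$.

For each $\eta>0$, almost surely in the weights, we therefore have

$$\begin{aligned}\mathbb P_\varepsilon\big(M_d\le(a+\eta)d\big)&\ge e^{t(a-\eta)d/2}\,\mathbb E_\varepsilon\left[e^{-tM_d/2}\,1\{|M_d/d-a|\le\eta\}\right]\\&=e^{-d(\ell_0+t\eta/2+o(1))}.\end{aligned}$$

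In particular $\ell_0\ge0$. Now set $\ell=\ell_0+\kappa/2$ and $\eta=\kappa/(2t)$.

Let $p\to0$ with $d=\lceil L/\ell\rceil$, so that $p=e^{-d(\ell+o(1))}$. The probability above is eventually larger than $p$. Hence $q\le(a+\eta)d$, and (8) gives

$$\mathbb P_\varepsilon\big(M_d\le q,\ |\Delta_d|\le\delta d\big)\le e^{t(a+\eta)d/2}\,e^{d(\Psi(t)-\kappa+o(1))}=e^{-d(\ell_0+3\kappa/4+o(1))}=o(p).$$

Thus almost all accepted assignments have $|\Delta_d|>\delta d$. With probability tending to one as $p\to0$, the limit in (10) is at least $\delta^2d^2/2$.

*Step 3: part 1.* Since $|X^T\beta|\le1$, we have $\mathbb E_{CR}\Delta^2\le2Q^2$. By Lemma 1,

$$\frac{V_{TB}}{V_{CR}}\ge\frac{\mathbb E_{TB}\Delta^2}{(2+\sigma^2)Q^2}.$$

With probability at least $1-\zeta/2$, the limit of $Q^2/b_n^2$ is at most $Cd^{2/\gamma}$, where $C$ does not depend on $d$. For small $p$, the limit of the right side therefore exceeds $cd^{2-2/\gamma}$ with probability at least $1-\zeta$. Lemma 3 and $d\asymp L$ complete the proof of part 1.

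*Step 4: part 2.* Rank the weights as $W_{(1)}\ge W_{(2)}\ge\cdots$, and let $k=\lceil L\rceil$. Bound the contribution of the $k$ heaviest units to $\Delta$ by the triangle inequality, and apply (2) to the others. For every $\rho$,

$$\mathbb E_\rho\Delta^2\le2\Big(\sum_{i\le k}W_{(i)}\Big)^2+8\big(1+\log(2/p)\big)\sum_{i>k}W_{(i)}^2 .$$

Divide by $Q^2$. By the $\ell^2$ convergence in Step 1, the right side converges in law to the same ratio with $\Gamma_i^{-1/\gamma}$ in place of $W_{(i)}$.

Almost surely, $\sum_{i\le k}\Gamma_i^{-1/\gamma}=O(k^{1-1/\gamma})$ and $\sum_{i>k}\Gamma_i^{-2/\gamma}=O(k^{1-2/\gamma})$. The limit divided by $L^{2-2/\gamma}$ is therefore tight as $p\to0$. Finally, Lemma 1 gives $V_\rho/V_{CR}\le1+\mathbb E_\rho\Delta^2/(\sigma^2Q^2)$. ∎

## D Proofs of Section 5.4

**Proof of Theorem 4.** By Assumption 2 there is an $A$ such that the law of $WX$ given $W\le A$ is not concentrated on an affine hyperplane. Once $c_n\ge A$, the matrix $S$ of Clipped Target Balance dominates the corresponding matrix of the subsample with $W_i\le A$. Almost surely, then, $S\succeq cnI$ for large $n$, and

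$$\max_i\|v_i\|=O(c_n/\sqrt n)\to0 .$$

Lemma 2 gives $V_{CTB}\le(1+o(1))V_{CR}$. If $\mathbb EW^2=\infty$, Lemma 3 completes the proof.

If $\mathbb EW^2<\infty$, then $\sum_i(W_i-c_n)_+^2/Q^2\to0$ almost surely. Hence $u$ is within $o(1)$ of the subspace $\{(b^Tv_i)_i:b\in\mathbb R^d\}$, and

$$\Big\|\sum_iu_iv_i\Big\|^2=\|u\|^2+o(1).$$

By Lemma 2, $\mathbb E_{CTB}\Delta^2/Q^2=\nu\|u\|^2+o(1)$. This is the value found for Target Balance in the proof of Theorem 1. So $V_{CTB}/V_{TB}\to1$, and the almost sure form of Theorem 1 gives the remaining comparison. ∎
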